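# A short convergence proof for the inexact Bregman Proximal Point Algorithm with pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Langenberg (J Glob Optim 47:537–555, 2010) studied a Bregman Proximal Point Algorithm (BPPA) that admits summable and relative errors together. His convergence theorem concerns solvable variational inequalities in $\mathbb R^n$ whose operator is pseudomonotone with respect to the solution set. It uses bounded regularization parameters and a Bregman-like kernel with the cone property. In addition, either the operator has the cutting plane property and a continuity property, or its graph is closed, a solution lies in the interior and the kernel is zone-coercive. We prove this theorem with one estimate and one subsequence. The boundary condition on the kernel is applied before any cluster point is known to be a solution. This removes several auxiliary results and supplies a step that the original proof leaves unverified for operators pseudomonotone in the sense of Brézis. An example shows that the cone property cannot be deleted.

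**Keywords** Variational inequalities · Pseudomonotone operators · Bregman-like functions · Inexact proximal methods

**Mathematics Subject Classification** 47J20 · 65K10 · 90C26

## 1 Introduction

For $K\subset\mathbb R^n$ and $\mathcal T:\mathbb R^n\to2^{\mathbb R^n}$, the variational inequality $VI(K,\mathcal T)$ asks for $z\in K$ and $t^*\in\mathcal T(z)$ with

$$\langle t^*,x-z\rangle\ge0\qquad\forall\,x\in K.\tag{1}$$

We write $SOL$ for the set of such points $z$.

**Assumption H**

- **(H.1)** $K$ is closed and convex, $S:=\operatorname{int}K\neq\emptyset$, and $SOL\neq\emptyset$.
- **(H.2)** $\mathcal T$ is pseudomonotone with respect to the solution set: $\langle t,y-z\rangle\ge0$ whenever $y\in K$, $t\in\mathcal T(y)$ and $z\in SOL$.

Our subject is the main result of Langenberg [12], the convergence of an inexact BPPA to a point of $SOL$. It is stated there in Theorem 6, Lemma 9 and Theorem 7, and rests on Theorem 5. We know of no other proof in this generality. The proof below differs from it in two ways.

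- The error of a step is bounded through the current iterate instead of the next one. This gives an explicit one-step estimate at every feasible point, and at a solution it makes a rescaled Bregman distance monotone.
- The boundary condition on the kernel is used first instead of last. Either the iterates converge to a solution fixed in advance, or they approach another point in Bregman distance along a subsequence. That subsequence is the only one to be examined.

We recall the operator classes involved.

**Definition 1** The operator $\mathcal T$

- is *pseudomonotone* on $K$ if $\langle t^y,x-y\rangle\ge0$ implies $\langle t^x,x-y\rangle\ge0$, for all $x,y\in K$, $t^x\in\mathcal T(x)$, $t^y\in\mathcal T(y)$;
- is *pseudomonotone*$^*$ on $K$ if, moreover, $\langle t^x,y-x\rangle=\langle t^y,y-x\rangle=0$ implies $\kappa t^x\in\mathcal T(y)$ for some $\kappa>0$;
- has the *cutting plane property* if $z\in SOL$, $u\in K$, $t\in\mathcal T(u)$ and $\langle t,u-z\rangle\le0$ imply $u\in SOL$;
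- is *Brézis pseudomonotone* on $K$ [2] if, whenever $y^k\to u$ in $K$, $t^k\in\mathcal T(y^k)$ and
$$\limsup_k\,\langle t^k,y^k-u\rangle\le0,\tag{2}$$
each $p\in K$ admits some $t\in\mathcal T(u)$ with $\langle t,u-p\rangle\le\liminf_k\langle t^k,y^k-p\rangle$.

A locally Lipschitz function $f$ with Clarke subdifferential $\partial^\circ f$ is *pseudoconvex* on $K$ if $x,y\in K$, $t\in\partial^\circ f(y)$ and $\langle t,x-y\rangle\ge0$ imply $f(x)\ge f(y)$.

The following facts are known (see [7, 12] for the first). We prove them in order to keep the paper self-contained.

**Lemma 1** *Let $K$ be convex.*

1. *$\mathcal T$ has the cutting plane property if it is pseudomonotone$^*$ on $K$, or if $\mathcal T=\partial^\circ f$ with $f$ locally Lipschitz and pseudoconvex on $K$.*
2. *$\mathcal T$ is Brézis pseudomonotone on $K$ if it is locally bounded and has a closed graph.*

*Proof* 1. Let $(z,t^*)$ satisfy (1), and let $u\in K$, $t\in\mathcal T(u)$ and $\langle t,u-z\rangle\le0$.

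In the first case, pseudomonotonicity gives $\langle t^*,u-z\rangle\le0$ and, from (1), $\langle t,u-z\rangle\ge0$. So both products vanish, and $\kappa t^*\in\mathcal T(u)$ for some $\kappa>0$. Then $\langle\kappa t^*,x-u\rangle=\kappa\langle t^*,x-z\rangle\ge0$ for all $x\in K$.

In the second case, $f(u)\le f(z)\le f(x)$ for all $x\in K$. Fermat's rule [5, Corollary to Proposition 2.4.3] states that at a minimizer $u$ of $f$ over $K$, the set $-\partial^\circ f(u)$ meets the normal cone of $K$ at $u$. This means $u\in SOL$.

2. Take a subsequence that realizes the lower limit and along which $t^k$ converges. The limit $t$ lies in $\mathcal T(u)$ and has the required property. □

## 2 Bregman-like functions and the inexact BPPA

### 2.1 Bregman-like functions

For $h:K\to\mathbb R$ differentiable on $S$, put

$$D(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad x\in K,\ y\in S.$$

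The following conditions are numbered as in [12].

- **(B.1)** $h$ is continuous and strictly convex on $K$, and differentiable on $S$.
- **(B.2)** Each function $D(x,\cdot)$, $x\in K$, has bounded sublevel sets.
- **(B.3)** If $x^k\in S$ and $x^k\to u$, then $D(u,x^k)\to0$, or $D(p,x^k)\to\infty$ for every $p\in K\setminus\{u\}$.
- **(B.4)** If $y^k\in K$, $x^k\in S$, $D(y^k,x^k)\to0$ and one of the two sequences converges, then the other has the same limit.
- **(B.5)** $\nabla h(S)=\mathbb R^n$.
- **(B.6)** There are $\alpha>0$ and $c\ge0$ with $\alpha\|x-y\|\le D(x,y)+c$ for all $x\in K$, $y\in S$.

A function with (B.1)–(B.4) is *Bregman-like* [11]. Condition (B.5) is *zone-coerciveness*, and (B.6) is the *cone property* (cf. [10]). The latter implies (B.2) and holds for every strongly convex $h$. Under (B.1) we have $D\ge0$, with $D(x,y)=0$ only for $x=y$, and $\nabla h$ is continuous on $S$ [17, Theorem 25.5].

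### 2.2 The algorithm and earlier work

**Algorithm 1** ([12, Algorithm 4]) Fix $\sigma\in[0,1)$ and $x^0\in S$. At step $k$, stop if $x^k\in SOL$. Otherwise choose $\chi_k>0$ and $\delta_k\ge0$, and find $x^{k+1}\in S$, $y^k\in K$ and $t^k\in\mathcal T(y^k)$ such that

$$\big\langle t^k+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),\,p-y^k\big\rangle\ge-\delta_k\|p-y^k\|\qquad\forall\,p\in K,\tag{3}$$

$$D(y^k,x^{k+1})\le\sigma D(y^k,x^k).\tag{4}$$

Solvability of the subproblems is a separate question, treated in [12, Sect. 2.2]. We consider an arbitrary infinite run.

For maximal monotone operators, relative errors were analysed by Solodov and Svaiter [18], and summable errors by Eckstein [6] and by Kaplan and Tichatschke [10, 11]. Laude [15, Theorem 3.14] recently revisited the monotone case with relative errors and an interior solution. Hadjisavvas and Schaible [8] applied pseudomonotone$^*$ operators to a proximal method. Langenberg [14] obtained convergence without the cutting plane property on feasible sets of a special nonlinear structure.

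The individual tools used below are not new:

- Identity (6) is the four-point formula of [18], which extends the three-point formula of [4].
- Rescaling by an infinite product is the usual proof of Polyak's lemma [16, Sect. 2.2].
- Deriving (2) from a vanishing Bregman distance, and the closing Fejér argument, follow the theory of standard Bregman functions; see Burachik and Iusem [3].
- The treatment of an interior solution follows [12, 18], with a direct proof of a known boundary property (cf. [1, Theorem 3.8]).

Our contribution is the arrangement described in Sect. 1.

## 3 Convergence of the BPPA for pseudomonotone problems

**Assumption H (continued)**

- **(H.3)** $h$ satisfies (B.1), (B.3), (B.4) and (B.6).
- **(H.4)** $0<\chi_k\le\overline\chi<\infty$ for all $k$, and $\sum_k\delta_k/\chi_k<\infty$.

Condition (H.4) follows from the requirements $0<\underline\chi\le\chi_k\le\overline\chi$ and $\sum_k\delta_k<\infty$ of [12]. The cone property is not repeated in the statement of [12, Theorem 5], but it is used in its proof, at formula (26). Example 1 below shows that it has to be counted among the hypotheses.

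Put $\theta:=(1-\sigma)/2$ and $\beta_k:=\delta_k/(\alpha\chi_k)$. The $\beta_k$ are summable. After discarding finitely many steps, we may therefore assume that $\beta_k\le\theta$ for all $k$.

**Lemma 2** *Let (H.1)–(H.4) hold. For every $p\in K$,*

$$D(p,x^{k+1})+\theta D(y^k,x^k)+\chi_k^{-1}\langle t^k,y^k-p\rangle\le(1+\beta_k)D(p,x^k)+2c\beta_k.\tag{5}$$

*For every $z\in SOL$, the sequence $D(z,x^k)$ has a finite limit, and the nonnegative sequences $D(y^k,x^k)$ and $\langle t^k,y^k-z\rangle$ are summable.*

*Proof* The function $p\mapsto D(p,x^k)-D(p,x^{k+1})$ is affine with gradient $\nabla h(x^{k+1})-\nabla h(x^k)$. Hence

$$D(p,x^k)-D(p,x^{k+1})=D(y^k,x^k)-D(y^k,x^{k+1})+\langle\nabla h(x^{k+1})-\nabla h(x^k),p-y^k\rangle.\tag{6}$$

By (3) and (4), the right side is at least

$$2\theta D(y^k,x^k)+\chi_k^{-1}\langle t^k,y^k-p\rangle-\beta_k\alpha\|p-y^k\|.$$

The triangle inequality through $x^k$ and (B.6) give $\alpha\|p-y^k\|\le D(p,x^k)+D(y^k,x^k)+2c$. Since $\beta_k\le\theta$, this proves (5).

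For $p=z\in SOL$, inequality (5) reads $a_{k+1}+r_k\le(1+\beta_k)a_k$, where

$$a_k:=D(z,x^k)+2c,\qquad r_k:=\theta D(y^k,x^k)+\chi_k^{-1}\langle t^k,y^k-z\rangle.$$

Both terms of $r_k$ are nonnegative, the second by (H.2). The products $P_k:=\prod_{j<k}(1+\beta_j)$ increase to a finite limit $P$, so

$$\frac{a_{k+1}}{P_{k+1}}+\frac{r_k}{P}\le\frac{a_k}{P_k}.$$

Thus $a_k/P_k$ is nonincreasing, $a_k$ converges and $\sum_kr_k\le Pa_0$. As $\chi_k\le\overline\chi$, the lemma follows. □

**Theorem 1** *Let (H.1)–(H.4) hold, together with one of the following conditions:*

*(i) $\mathcal T$ has the cutting plane property and is Brézis pseudomonotone on $K$;*

*(ii) $\mathcal T$ has a closed graph, $SOL\cap S\ne\emptyset$, and $h$ is zone-coercive.*

*Then, in every infinite run of Algorithm 1, $x^k$ and $y^k$ converge to the same solution of $VI(K,\mathcal T)$.*

*Proof* Since $D(y^k,x^k)\to0$, by (B.4) it suffices to treat $x^k$. Fix $z\in SOL$, with $z\in S$ in case (ii). By Lemma 2, $D(z,x^k)$ is bounded, and by (B.6) so is $x^k$.

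If $x^k\to z$, we are done. Otherwise $x^k\to u$ along a subsequence, for some $u\in K\setminus\{z\}$. The boundedness of $D(z,x^k)$ excludes the second alternative of (B.3). Together with (B.4), this gives

$$D(u,x^k)\to0\quad\text{and}\quad y^k\to u\qquad\text{along the subsequence.}\tag{7}$$

It is enough to show that $u\in SOL$. Indeed, the whole sequence $D(u,x^k)$ then converges by Lemma 2, its limit is $0$ by (7), and $x^k\to u$ by (B.4). From here on, limits are taken along the subsequence.

*Case (i).* Inequality (5) with $p=u$, and (7), yield

$$\langle t^k,y^k-u\rangle\le\overline\chi\,\big[(1+\beta_k)D(u,x^k)+2c\beta_k\big]\to0,$$

which is (2). Hence some $t\in\mathcal T(u)$ satisfies $\langle t,u-z\rangle\le\lim\langle t^k,y^k-z\rangle=0$. The cutting plane property gives $u\in SOL$.

*Case (ii).* Let $B\subset S$ be a closed ball with center $z$ and radius $\rho>0$. For $p\in B$, the inequality $D(p,x^k)\ge0$ says that

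$$\langle\nabla h(x^k),p-z\rangle\le D(z,x^k)+h(p)-h(z).$$

Maximizing over $B$ shows that $\rho\|\nabla h(x^k)\|$ is bounded. By (B.5) we may therefore assume that $\nabla h(x^k)\to\nabla h(w)$ for some $w\in S$. Then $0\le D(w,x^k)\to-D(u,w)$, so $u=w\in S$.

By (4) and (B.4), also $x^{k+1}\to u$. Thus $\nabla h(x^{k+1})-\nabla h(x^k)\to0$. Eventually $y^k\in S$, and then $p-y^k$ in (3) can point in any direction. Hence

$$\|t^k\|\le\delta_k+\overline\chi\,\|\nabla h(x^{k+1})-\nabla h(x^k)\|\to0.$$

The graph is closed, so $0\in\mathcal T(u)$ and $u\in SOL$. □

With Lemma 1 we obtain the theorem of [12] in its original form.

**Corollary 1** *Let (H.1), (H.2) and (H.4) hold, and let $h$ be a zone-coercive Bregman-like function with the cone property. Assume one of the following:*

1. *$\mathcal T$ is pseudomonotone$^*$ or the Clarke subdifferential of a locally Lipschitz pseudoconvex function; moreover, $\mathcal T$ is locally bounded with closed graph or Brézis pseudomonotone.*
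2. *$\mathcal T$ has a closed graph, and some solution lies in $\operatorname{int}K$.*

*Then, in every infinite run of Algorithm 1, $x^k$ and $y^k$ converge to the same solution.*

**Remark 1**

1. All six assertions of [12, Theorem 5] also follow from (H.1)–(H.4) alone. Three are in Lemma 2. The boundedness of $x^k$ and $y^k$ comes from (B.6). The sixth, $\chi_k\langle\nabla h(x^{k+1})-\nabla h(x^k),z-y^k\rangle\to0$, comes from (4), (6) and Lemma 2. The first three paragraphs of the proof of Theorem 1 prove [12, Theorem 7].
2. For Brézis pseudomonotone operators, [12, Lemma 8] appeals to the definition knowing only that $\langle t^k,y^k-z\rangle\to0$. Premise (2), which concerns $u$, is not checked there. It is automatic for bounded $t^k$, but these operators need not be locally bounded: take $\mathcal T(x)=1/x$ on $\mathbb R\setminus\{0\}$ and $\mathcal T(0)=0$. In our order of argument, (7) is already available and gives (2) in one line.

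The following example is not needed for the proof. It shows that Corollary 1 fails without the cone property, even when both of its alternatives hold.

**Example 1** Let $K=\mathbb R^2$, and let $h$ be the convex conjugate of

$$\varphi(q)=\tfrac12\|q\|^2+\exp(q_1^2-q_2).$$

Since $\varphi$ is smooth and strongly convex, $h$ is finite, strictly convex and differentiable, with $\nabla h=(\nabla\varphi)^{-1}$ [17, Theorem 26.6]. This gives (B.1), (B.3) and (B.5). Condition (B.4) is a consequence of (B.1) [18]. Condition (B.2) holds because $D(x,\nabla\varphi(q))=h(x)+\varphi(q)-\langle x,q\rangle$ is coercive in $q$.

Consider the points $q^k=(\sqrt k,\ k-2\ln k)$ and the unbounded sequence

$$x^k=\nabla\varphi(q^k)=\big(\sqrt k+2k^{5/2},\ k-2\ln k-k^2\big).$$

Put $s_k=-x_2^k/x_1^k$, $v^k=(-s_k,-1)$ and $\gamma_k=q_2^k-q_2^{k-1}$. Then $s_k=\frac1{2\sqrt k}+O(k^{-3/2})$ and $\gamma_k=1+O(1/k)$, so

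$$\nabla h(x^k)-\nabla h(x^{k-1})+\gamma_kv^{k+1}=O(k^{-3/2}).\tag{8}$$

We keep only indices $k\ge k_0$, with $k_0$ so large that $\gamma_k>0$ and $s_k$ decreases strictly. Then $\langle v^j,x^k\rangle=x_1^k(s_k-s_j)$ is positive exactly for $j>k$.

Choose $0<\omega_j\le2^{-j}$ recursively so that

$$\omega_j(s_k-s_j)\le2^{-j}\omega_{k+1}(s_k-s_{k+1})\qquad\text{for }k_0\le k\le j-2.$$

The function $f(x)=\frac12\sum_{j\ge k_0}\omega_j\max\{0,\langle v^j,x\rangle\}^2$ is convex and continuously differentiable. It satisfies $\nabla f(0)=0$ and

$$\nabla f(x^k)=\nu_k\big(v^{k+1}+O(2^{-k})\big),\qquad\nu_k:=\omega_{k+1}x_1^k(s_k-s_{k+1})>0.$$

Since $x_1^k$ increases strictly to infinity, there is a continuous $\mu:\mathbb R^2\to(0,\infty)$ with $\mu(x^k)=\gamma_k/\nu_k$. Set $\mathcal T=\mu\nabla f$.

This operator is continuous and has the interior solution $0$. It is pseudomonotone because $\nabla f$ is monotone, so (H.2) holds. It is pseudomonotone$^*$ because $\langle\nabla f(x)-\nabla f(y),x-y\rangle=0$ implies $\nabla f(x)=\nabla f(y)$ [9]. By (8),

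$$\delta_k:=\|\mathcal T(x^{k+1})+\nabla h(x^{k+1})-\nabla h(x^k)\|=O(k^{-3/2}).$$

Thus $(x^k)_{k\ge k_0}$ is an unbounded run of Algorithm 1 with $y^k=x^{k+1}$, $\sigma=0$, $\chi_k=1$ and summable errors.

## 4 Concluding remarks

The convergence theorem of [12] follows from estimate (5), used at a fixed solution and at one cluster point. The proof needs neither the implicit recursion of [12] nor its extension of Polyak's lemma, and it does not compare the cluster sets of the two sequences. Two steps that [12] refers to [13] also disappear as separate tasks: the boundedness of $y^k$ is not used, and the convergence of the whole sequence is immediate from (7).

The hypotheses become slightly weaker as well. No description of $K$ by constraint functions is needed, and zone-coerciveness enters only in case (ii). The parameters $\chi_k$ may tend to zero, provided that $\sum_k\delta_k/\chi_k<\infty$.
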